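# For most numbers of Gaussian measurements, $\ell^q$ analysis amplifies matrix perturbations at most logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\ell^q$ analysis minimization, $0<q\le1$, with a Parseval frame of $n$ vectors in $\mathbb R^d$ and $m$ Gaussian measurements, where $M<m\le 2M\le d/2$ and the sparsity $s$ satisfies $s\log(ed/s)\lesssim M$. The known error bound multiplies an unknown perturbation of the measurement matrix by a factor of order at least $\kappa=(n/M)^{1/q-1/2}(M/d)^{1/2}$. We ask for how many values of $m$ a single frame can produce large amplification. For $1\le\lambda\ll\sqrt M$, the amplification is $O_q(\lambda)$ with high probability, except for a fraction at most $\lambda^{-1}\log_+(\kappa/\lambda)$ of the values of $m$. For $n\ge4d$ and $\lambda\ll\kappa$, this is optimal up to constants. In particular, if $M\gg\log^2(e\kappa)$, then $\kappa$ can be replaced by $\log(e\kappa)$ for most $m$, and by $\sqrt{\log(e\kappa)}$ when the perturbation and the signal are independent of the Gaussian matrix. The upper bounds extend to arbitrary $q$-norms.

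*Keywords:* Compressed sensing; Redundant dictionary; Stability; Quotient property; Quasinorm

## 1. Introduction

Let $D$ be a $d\times n$ Parseval frame, so that $DD^*=I$, and let $z_0\in\mathbb R^d$ be a signal whose coefficients $D^*z_0$ are nearly sparse. Candès, Eldar, Needell and Randall [2] showed that such a signal can be recovered from few measurements by minimizing $\|D^*z\|_1$. Aldroubi, Chen and Powell [1] studied this method when the model is wrong. In their setting the data satisfy $\|y-Bz_0\|_2\le\epsilon$, but the decoder has only approximations $A$ and $\widetilde D$ of the $m\times d$ matrix $B$ and of $D$. For $0<q\le1$ it computes

$$\widetilde z\in\arg\min\|\widetilde D^*z\|_q\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon.\tag{1.1}$$

Under a restricted isometry hypothesis at sparsity $s$, the error bound in [1, Theorem 3.4] contains the term

$$\frac{C}{\nu_A}\Big(\frac ns\Big)^{1/q-1/2}\|A-B\|_{op}\|z_0\|_2,\tag{1.2}$$

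where $\nu_A$ is the smallest singular value of $A$. Suppose that $A$ has independent $\mathcal N(0,1/m)$ entries and $M<m\le2M\le d/2$. Then the coefficient in (1.2) has order $(M/s)^\gamma\kappa$, where

$$\gamma=\frac1q-\frac12,\qquad \kappa=\Big(\frac nM\Big)^{\gamma}\Big(\frac Md\Big)^{1/2}\ge1.\tag{1.3}$$

If the size of $(A-B)z_0$ is known, this coefficient can be avoided by enlarging $\epsilon$, as in [3]. Otherwise $z_0$ need not be feasible. For $D=I$ and $q=1$, Wojtaszczyk [4] nevertheless obtained a constant coefficient by proving a *quotient property* of Gaussian matrices. His method was extended to $q<1$ in [5], and to other matrices and constraints in [6,7]. These quotient estimates concern sparsity in a basis.

For a general norm, Chinot, Löffler and van de Geer [8] bound the error using the product of a localization radius and the least norm of a vector that fits the noise. They estimate this product in examples. Other results for general norms, such as [9,10], give geometric conditions under which fitting independent noise is harmless.

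For a general frame, no constant coefficient is possible. A frame can make a subspace of dimension close to $m$ much cheaper than its complement. The program then fits the perturbation inside that subspace, and so inverts a nearly square Gaussian matrix. Such peaks are familiar from double and multiple descent [11,12]. But this obstruction requires the frame to be tuned to $m$, which suggests a question that does not seem to have been considered: *for how many values of $m$ can one frame be bad?*

### 1.1. Overview and main results

Theorem 3.1 shows that, for any Parseval frame and $1\le\lambda\ll\sqrt M$, the coefficient in (1.2) can be replaced by $C\lambda$ outside a fraction $\lambda^{-1}\log_+(\kappa/\lambda)$ of the values $M<m\le2M$. Theorem 3.2 treats perturbations independent of $A$. Theorem 3.3 gives lower bounds, and Theorem 3.5 extends the upper bounds to all $q$-norms. The principal consequence is the following.

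*For Gaussian measurements with $M\gg s\log(ed/s)+\log^2(e\kappa)$, the coefficient in (1.2) can be replaced by $C\log(e\kappa)$ for 99% of the values of $m$, whatever the Parseval frame. If $n\ge4d$ and $\kappa$ is large, some frame requires $c\log\kappa$ for every such $m$.*

The proof compares how well $m$ measurements can fit a perturbation with how well slightly more measurements can detect compressible vectors. For convex bodies, questions of this kind are approached through Gaussian widths and duality; see [13,14] and the recent work [15]. Duality is unavailable for $q<1$, as discussed in [16]. We use conditioning and a reflection instead (Proposition 4.3), and obtain the same power of $\lambda$ for every $q$.

Section 2 collects standard tools, Section 3 states the theorems, and Section 4 proves them.

## 2. Background

From now on $\|\cdot\|$ is the Euclidean norm and $\log_+x=\max\{\log x,0\}$. The positive constants $c,C,c_i,C_i$ depend only on $q$. Unnumbered constants may change between occurrences.

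### 2.1. Quasinorms and the quotient property

For $x\in\mathbb R^N$ we have the standard inequalities

$$\|x\|\le\|x\|_q\le N^\gamma\|x\|,\qquad \|x\|_1^{2\gamma}\le\|x\|_q\|x\|^{2\gamma-1}.\tag{2.1}$$

We write $\sigma_s(x)_q$ for the $\ell^q$ distance from $x$ to the $s$-sparse vectors.

A *$q$-norm* on $\mathbb R^d$ is a continuous, absolutely homogeneous function $\Phi$, positive away from zero, with $\Phi(z+z')^q\le\Phi(z)^q+\Phi(z')^q$. The main example is $\Phi(z)=\|D^*z\|_q$. For a matrix $G$ with $d$ columns, define

$$Q_\Phi(G,u)=\min\{\Phi(w):Gw=u\},\qquad Q_\Phi(G)=\sup_{\|u\|=1}Q_\Phi(G,u),$$

$$T(G,\tau)=\min\{\Phi(z):\|z\|=1,\ \|Gz\|\le\tau\},$$

with $\min\emptyset=\infty$. An upper bound on $Q_\Phi$ is a quotient property. A lower bound on $T$ is a robust null space property, since $T(G,\tau)>t$ implies

$$\forall v\in\mathbb R^d,\qquad\|v\|\le\max\{\Phi(v)/t,\ \|Gv\|/\tau\}.\tag{2.2}$$

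### 2.2. Gaussian matrices

Let $G_j$ consist of the first $j$ rows of an infinite matrix with $d$ columns and independent $\mathcal N(0,1)$ entries. The Gaussian width of a compact set $K$ is $\ell_*(K)=\mathbb E\max_{z\in K}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. We use three facts.

**(G1)** If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le1$. Moreover, for $x>0$, $\mathbb P(F\ge a+x)\le e^{-x^2/2}$ whenever $\mathbb EF\le a$ or $\mathbb P(F\le a)\ge1/2$. See [17].

**(G2)** Let $K$ be a nonempty compact subset of the Euclidean unit ball, and $S$ a nonempty compact subset of the unit sphere. Gordon's inequalities [13,14] give

$$\mathbb E\min_{\|u\|=1}\max_{z\in K}\langle G_jz,u\rangle\ge\ell_*(K)-\sqrt j,\qquad \mathbb E\max_{z\in K}\|G_jz\|\le\ell_*(K)+\sqrt j,$$

$$\mathbb E\min_{z\in S}\|G_jz\|\ge\sqrt{j-1}-\ell_*(S).$$

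All three random variables are 1-Lipschitz functions of $G_j$.

**(G3)** Let $H$ be an $m\times N$ standard Gaussian matrix, $m\le N$, and put $l=N-m+1$. Then, with absolute constants,

$$\mathbb P(\nu_H\le\sqrt N-\sqrt m-x)\le e^{-x^2/2},\qquad \mathbb P(\nu_H>Cl/\sqrt N)\le e^{-cl}.$$

The first estimate is in [18, Theorem II.13]. The second holds for the $m$th largest singular value of an $N\times N$ Gaussian matrix by Szarek [19]; see [20, Theorem 1.6] for this form. It passes to $H$ because deleting rows cannot increase that singular value.

## 3. Main theorems

We work in the following setting:

- $0<q\le1$, $M$ is a positive integer, and $4M\le d\le n$;
- $\gamma$ and $\kappa$ are given by (1.3), and $\mathcal I=\{M+1,\dots,2M\}$;
- for $m\in\mathcal I$, the decoder uses $A=m^{-1/2}G_m$.

In the first theorem, the signal and both perturbations may be chosen after $A$ has been drawn.

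**Theorem 3.1.** *Let $D$ be a $d\times n$ Parseval frame, let $1\le s\le d$ satisfy $s\log(ed/s)\le cM$, and let $\lambda\ge1$. There is a nonrandom set $\mathcal E\subset\mathcal I$ with*

$$\#\mathcal E\le M\,\frac{\log_+(\kappa/\lambda)}{\lambda}\tag{3.1}$$

*such that, for each $m\in\mathcal I\setminus\mathcal E$, the following holds with probability at least $1-Ce^{-cM/\lambda^2}$.*

*For all $\widetilde D,B,z_0,y$ and $\epsilon\ge0$ with $\|D-\widetilde D\|_{op}\le(s/n)^\gamma$ and $\|y-Bz_0\|\le\epsilon$, every solution of (1.1) satisfies*

$$\|\widetilde z-z_0\|\le C\lambda\|(A-B)z_0\|+C\lambda\epsilon+\frac{C\sigma_s(D^*z_0)_q}{s^\gamma}+C\Big(\frac ns\Big)^\gamma\|D-\widetilde D\|_{op}\|z_0\|.\tag{3.2}$$

The next theorem applies, by conditioning, when the pair $(B-A,z_0)$ is independent of $A$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, there is a nonrandom set $\mathcal E'\subset\mathcal I$ with $\#\mathcal E'\le M\lambda^{-1}\log\kappa$ that has the following property. Fix $m\in\mathcal I\setminus\mathcal E'$ and a unit vector $u_0\in\mathbb R^m$. With probability at least $1-Ce^{-cM/\lambda^2}$, for all data as in Theorem 3.1 with $(A-B)z_0\in\mathbb Ru_0$, the bound (3.2) holds with its first term replaced by $C\sqrt\lambda\,\|(A-B)z_0\|$.*

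The lower bounds need only a 1-sparse signal and an arbitrarily small perturbation of rank one.

**Theorem 3.3.** *Suppose that $n\ge4d$ and $1\le\lambda\le c\min\{\kappa,\sqrt M\}$. There are a $d\times n$ Parseval frame $D$, with $D^*e_1$ 1-sparse, and a set $\mathcal R\subset\mathcal I$ with*

$$\#\mathcal R\ge M\min\Big\{1,\ \frac{c\log(\kappa/\lambda)}{\lambda}\Big\}\tag{3.3}$$

*that have the following property. Fix $m\in\mathcal R$ and a unit vector $u_0\in\mathbb R^m$. Take $z_0=e_1$, $\widetilde D=D$, $\epsilon=0$ and $y=Bz_0$. With probability at least $1-Ce^{-cM/\lambda^2}$, there is a unit vector $u_1$ such that, for all $\delta>0$, every solution of (1.1) satisfies*

$$\|\widetilde z-z_0\|\ge\begin{cases}\lambda\delta&\text{if }B=A+\delta u_1e_1^*,\\ \sqrt\lambda\,\delta&\text{if }B=A+\delta u_0e_1^*.\end{cases}$$

Taking $\lambda=100\log(e\kappa)$ in Theorems 3.1 and 3.2, and a small multiple of $\log\kappa$ in Theorem 3.3, identifies the behavior for most $m$.

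**Corollary 3.4.** *Put $L=\log(e\kappa)$, and let $D$ and $s$ be as in Theorem 3.1. For at least 99% of $m\in\mathcal I$, the coefficient of $\|(A-B)z_0\|$ in (3.2) can be taken to be $CL$. For at least 99% it can be taken to be $C\sqrt L$ in a prescribed direction.*

*If $n\ge4d$, $\kappa\ge C$ and $M\ge L^2$, there is one Parseval frame for which these coefficients must be at least $cL$ and $c\sqrt L$, respectively, for every $m\in\mathcal I$. For each $m$ concerned, these assertions hold with probability at least $1-Ce^{-cM/L^2}$.*

The scarcity of bad values of $m$ is not special to frames.

**Theorem 3.5.** *Let $\Phi$ be a $q$-norm on $\mathbb R^d$ with $\|z\|\le\Phi(z)\le b\|z\|$, and let $\lambda\ge1$. For all but at most $M\lambda^{-1}\log b$ values $m\in\mathcal I$, and for each fixed unit vector $u_0\in\mathbb R^m$, the following holds with probability at least $1-Ce^{-cM/\lambda^2}$. For every $y$, each minimizer of $\Phi(z)$ subject to $Az=y$ satisfies $\|z\|\le C\lambda\|y\|$. If $y\in\mathbb Ru_0$, it satisfies $\|z\|\le C\sqrt\lambda\,\|y\|$.*

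**Remark 3.6.**

(i) For $\lambda=\kappa$, the set $\mathcal E$ is empty. When $D=I$ and $q=1$ we have $\kappa=1$, and (3.2) recovers the robustness theorem of [4].

(ii) One need not know $\mathcal E$. Choosing $m$ uniformly from $\mathcal I$ adds at most $\lambda^{-1}\log_+(\kappa/\lambda)$ to the failure probability.

(iii) The probability bounds are informative only for $\lambda\lesssim\sqrt M$. Also, (3.2) has $C\lambda\epsilon$ where [1] has $C\epsilon$, so the bound of [1] remains preferable when $A=B$. The frames in Theorem 3.3 are not required to have vectors of equal norm.

(iv) Varying $m$ does not remove the sensitivity to $\widetilde D$. Let $n\ge2d$, $D=[I\ \ 0]$ and $\widetilde D^*z=(z,\ \eta z_1(n-d)^{-1/2}\mathbf 1)$, so that $\|D-\widetilde D\|_{op}=\eta$. Take $z_0=e_1$, $B=A$ and $\epsilon=0$. By (G3), with probability at least $1-Ce^{-cM}$ there is a feasible vector of norm at most $C$ supported on $\{2,\dots,4M\}$. Minimality then gives $\eta(n/2)^\gamma|\widetilde z_1|\le CM^\gamma$. Thus a perturbation of size $C(M/n)^\gamma$ causes an error of at least $1/2$, whichever $m\in\mathcal I$ is used.

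## 4. Proofs of the main theorems

We begin with two standard lemmas. For such successive approximation arguments in quasinormed spaces, see [21,16].

**Lemma 4.1.** *Let $0<\theta<1$. Suppose that for every unit vector $u$ there is $w$ with $\Phi(w)\le R$ and $\|Gw-u\|\le\theta$. Then $Q_\Phi(G)\le R(1-\theta^q)^{-1/q}$.*

**Proof.** Applying the hypothesis to successive residuals gives $u=G\sum_{i\ge0}w_i$ with $\Phi(w_i)\le R\theta^i$. Now sum the $q$th powers. □

**Lemma 4.2.** *Let $\Psi\ge\|\cdot\|$ be a $q$-norm whose unit ball $K$ satisfies $\ell_*(K)\ge4\sqrt k$. With probability at least $1-2e^{-k/2}$, we have $Q_\Psi(G_k)\le C_1/\sqrt k$, where $C_1\ge1$.*

**Proof.** Put $\ell=\ell_*(K)$. By (G1) and (G2), with the stated probability every unit vector $u$ admits $z\in K$ with $\langle G_kz,u\rangle\ge\ell/2$ and $\|G_kz\|\le3\ell/2$. For $w=2z/(9\ell)$ we get $\|G_kw-u\|^2\le8/9$. Apply Lemma 4.1. □

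The following proposition is the main step. If one vector of small $q$-norm is nearly annihilated by slightly more than $m$ measurements, then the first $m$ measurements have a quotient property.

**Proposition 4.3.** *Let $\Phi$ be a $q$-norm, $1\le k<m$, $t>0$, and $0<\tau\le c_0k/\sqrt m$, where $c_0=1/(3C_1)$. Outside an event of probability at most $52e^{-k/2}$,*

$$T(G_{m+36k},\tau)\le t\quad\Longrightarrow\quad Q_\Phi(G_m)\le\frac{Ct\sqrt m}{k}\quad\text{and}\quad Q_\Phi(G_m,e_m)\le\frac{Ct}{\sqrt k}.$$

**Proof.** Let $\Omega$ be the event $T(G_{m+36k},\tau)\le t$. Call a subspace $E\subset\mathbb R^m$ *reachable* if every unit vector $v\in E$ admits $w$ with

$$\Phi(w)\le C_1t/\sqrt k,\qquad\|G_mw-v\|\le C_1\tau/\sqrt k.\tag{4.1}$$

*Step 1: One subspace.* Let $E_0$ be spanned by the last $k$ coordinate vectors of $\mathbb R^m$. Condition on $G_{m-k}$, and let $K$ be the unit ball of the $q$-norm

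$$\Psi(z)=\max\{\|z\|,\ \Phi(z)/t,\ \|G_{m-k}z\|/\tau\}.$$

If $\ell_*(K)\ge4\sqrt k$, apply Lemma 4.2 to the next $k$ rows. It shows that $E_0$ is reachable with conditional probability at least $1-2e^{-k/2}$.

If $\ell_*(K)<4\sqrt k$, let $\Gamma$ consist of the last $37k$ rows of $G_{m+36k}$. On $\Omega$, some unit vector $z\in K$ satisfies $\|\Gamma z\|\le\tau<\sqrt k$. By (G2), the conditional expectation of the minimum of $\|\Gamma z\|$ over unit vectors in $K$, if there are any, is at least $\sqrt{37k-1}-4\sqrt k\ge2\sqrt k$. Hence $\Omega$ has conditional probability at most $e^{-k/2}$.

Together, the two cases give

$$\mathbb P(\Omega\text{ holds and }E_0\text{ is not reachable})\le2e^{-k/2}.\tag{4.2}$$

*Step 2: Most subspaces.* An orthogonal transformation of the first $m$ rows preserves both $\Omega$ and the law of $G_{m+36k}$. Thus (4.2) holds for every fixed $k$-dimensional subspace. By Fubini's theorem and Markov's inequality, outside an event of probability $50e^{-k/2}$, the event $\Omega$ implies that the unreachable $k$-dimensional subspaces have Haar measure at most $1/25$. Fix a realization for which this measure bound holds and $E_0$ is reachable.

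*Step 3: Every direction.* Let $u$ be any unit vector, and let $\rho$ be the reflection in $u^\perp$. For a Haar distributed $k$-dimensional subspace $E$ with orthogonal projection $P_E$,

$$\mathbb E\|P_Eu\|^2=\frac km,\qquad\mathbb E\|P_Eu\|^4=\frac{k(k+2)}{m(m+2)}\le\frac{3k^2}{m^2}.$$

By the Paley–Zygmund inequality, $\|P_Eu\|^2\ge k/(2m)$ with probability at least $1/12$. Since $1/12>2/25$, there is such an $E$ for which both $E$ and $\rho E$ are reachable.

Put $v=P_Eu/\|P_Eu\|$. Then $v-\rho v=2\|P_Eu\|u$. Choose $w_1,w_2$ satisfying (4.1) for $v,\rho v$, and set $w=(w_1-w_2)/(2\|P_Eu\|)$. We obtain

$$\Phi(w)\le Ct\sqrt m/k,\qquad\|G_mw-u\|\le\sqrt2\,C_1\tau\sqrt m/k\le1/2.$$

Lemma 4.1 gives the bound on $Q_\Phi(G_m)$.

*Step 4: The direction $e_m$.* Apply (4.1) to $e_m\in E_0$. By Step 3, the residual is the image of a vector of $q$-norm at most $(Ct\sqrt m/k)(C_1\tau/\sqrt k)\le Ct/\sqrt k$. Subtracting that vector proves the second bound. □

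We next count the values of $m$ for which the additional rows make a large difference. Let $A'=m^{-1/2}G_{m-1}$ be $A$ without its last row.

**Proposition 4.4.** *Let $\Phi\le b\|\cdot\|$ be a $q$-norm, let $\lambda,\beta\ge1$, and assume $M\ge100\lambda^2$. Suppose that $t_->0$ satisfies $\mathbb P(T(G_M,\sqrt M/4)\ge t_-)>1/2$. There is a nonrandom set $\mathcal E\subset\mathcal I$ with*

$$\#\mathcal E\le\frac M\lambda\log_+\frac{b\sqrt{M/d}}{\beta t_-}$$

*such that each $m\in\mathcal I\setminus\mathcal E$ admits a number $t\ge t_-/2$ for which, with probability at least $1-Ce^{-cM/\lambda^2}$,*

$$\forall v\in\mathbb R^d,\qquad\|v\|\le\max\{\Phi(v)/t,\ C\lambda\|A'v\|\},\tag{4.3}$$

$$Q_\Phi(A)\le C(\lambda+\beta)t,\qquad Q_\Phi(A,e_m)\le C(\sqrt\lambda+\beta)t.\tag{4.4}$$

**Proof.** Set $k=\lfloor M/(37\lambda)\rfloor$ and $\tau=c_0k/\sqrt{2M}$. Then $k\ge M/(74\lambda)$ and $c\sqrt M/\lambda\le\tau\le\sqrt M/4$.

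*Step 1: The exceptional set.* For $j\ge M$, define

$$t_j=\inf\{t>0:\mathbb P(T(G_j,2\tau/3)\le t)\ge1/2\}\in(0,\infty].$$

This sequence is nondecreasing, and $t_j\ge t_-$ by hypothesis. Put

$$t_+=\max\{t_-,\ b\sqrt{M/d}/\beta\},\qquad\bar t_j=\min\{t_j,t_+\},\qquad\mathcal E=\{m\in\mathcal I:\bar t_{m+36k}>e\,\bar t_{m-1}\}.$$

Each increment $\log(\bar t_j/\bar t_{j-1})$ occurs at most $36k+1$ times in the following sum, so

$$\#\mathcal E\le\sum_{m\in\mathcal I}\log\frac{\bar t_{m+36k}}{\bar t_{m-1}}\le(36k+1)\log\frac{t_+}{t_-}\le\frac M\lambda\log\frac{t_+}{t_-}.$$

Fix $m\in\mathcal I\setminus\mathcal E$ and set $t=\bar t_{m-1}/2$. Then $\bar t_{m+36k}\le2et$.

*Step 2: The null space estimate.* For $a,x>0$, the inequality $T(G_j,x)\le a$ is equivalent to

$$\min\{\|G_jz\|:\|z\|=1,\ \Phi(z)\le a\}\le x.$$

This minimum is either identically infinite or a 1-Lipschitz function of $G_j$. Hence (G1) gives

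$$\mathbb P(T(G_j,\tau/3)\le a)\le e^{-\tau^2/18}\quad(a<t_j),\qquad \mathbb P(T(G_j,\tau)>t_j)\le e^{-\tau^2/18}\quad(t_j<\infty).\tag{4.5}$$

The first estimate, with $j=m-1$ and $a=t$, proves (4.3) by (2.2).

*Step 3: The quotient estimates.* If $t_{m+36k}\le t_+$, the second estimate in (4.5) gives $T(G_{m+36k},\tau)\le2et$ with the required probability. Since $Q_\Phi(A,u)=\sqrt m\,Q_\Phi(G_m,u)$ and $m/k\le C\lambda$, Proposition 4.3 proves (4.4).

If $t_{m+36k}>t_+$, then $t_+\le2et$. By (G3), $\nu_A\ge c\sqrt{d/M}$ with probability at least $1-e^{-cd}$. Using the solution of least Euclidean norm, as in [1], gives

$$Q_\Phi(A)\le b/\nu_A\le C\beta t_+\le C\beta t.$$

This implies both bounds in (4.4). □

The last preparatory lemma supplies $t_-$ for a frame. Its second part allows us to use $M$, rather than $M/\log(ed/M)$, in the first factor of $\kappa$.

**Lemma 4.5.** *Let $D$ be Parseval. For $r\ge1$, put $K_r=\{z:\|z\|\le1,\ \|D^*z\|_q\le r^\gamma\}$ and $\omega(r)=\ell_*(K_r)$. Then $\omega$ is continuous, and there is $C_2\ge1$ such that*

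$$\omega(r)\le3\sqrt{r\log(ed/r)}\quad(r\le d),\qquad\omega(C_2r)\ge48\,\omega(r)-C_2\sqrt r.\tag{4.6}$$

**Proof.** Continuity follows from $K_r\subset K_{r'}\subset(r'/r)^\gamma K_r$ for $r\le r'$. Let $f_i$ be the columns of $D$. We have $\|f_i\|\le1$ and $\sum_i\|f_i\|^2=d$. By (2.1), $\|D^*z\|_1\le\sqrt r$ on $K_r$.

*Step 1: The upper bound.* For $z\in K_r$ and $x\ge0$,

$$\langle g,z\rangle=\sum_i\langle g,f_i\rangle\langle z,f_i\rangle\le x\sqrt r+\Big(\sum_i(|\langle g,f_i\rangle|-x)_+^2\Big)^{1/2}.$$

The $i$th term of the last sum has expectation at most $\|f_i\|^2e^{-x^2/2}$. Take $x^2=2\log(ed/r)$.

*Step 2: The linear part of a maximizer has nearly low rank.* Choose a measurable maximizer $P(g)$ of $\langle g,\cdot\rangle$ on $K_r$ that is odd in $g$. Put $V=\mathbb E[P(g)g^*]$. Then $\operatorname{tr}V=\omega(r)$ and $\|V\|_{HS}\le1$. The remainder $P(g)-Vg$ has $L^2$ norm at most $1$ and contains only Hermite polynomials of degree at least two.

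Let $a_i$ and $b_i$ be the $L^1$ and $L^2$ norms of $\langle f_i,P(g)\rangle$. Thus $\sum a_i\le\sqrt r$ and $\sum b_i^2\le1$. Set $\eta=1/192$. For a unit vector $v$, split $\mathbb E[\langle f_i,P(g)\rangle\langle g,v\rangle]$ according to whether $|\langle g,v\rangle|\le1/\eta$. The Cauchy–Schwarz inequality and the Gaussian fourth moment give

$$\|V^*f_i\|\le a_i/\eta+\sqrt3\,\eta b_i.$$

The set $S=\{i:a_i>\eta^4/\sqrt r\}$ has at most $r/\eta^4$ elements, and $\sum_{i\notin S}a_i^2\le\eta^4$. Let $\Pi$ be the orthogonal projection onto $\{V^*f_i:i\in S\}^\perp$. Since $D$ is Parseval and $I-\Pi$ has rank at most $r/\eta^4$,

$$\|V\Pi\|_{HS}^2=\sum_i\|\Pi V^*f_i\|^2\le8\eta^2,\qquad\operatorname{tr}(V\Pi)\ge\omega(r)-\sqrt r/\eta^2.\tag{4.7}$$

*Step 3: Averaging.* We use a finite average, as in Maurey's empirical method. Let $J=\eta^{-4}$, and let $g,g_1',\dots,g_J'$ be independent standard Gaussian vectors. Define

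$$g_j=\eta\Pi g+(I-\eta^2\Pi)^{1/2}g_j',\qquad Y=\frac1{\eta^2J}\sum_{j=1}^JP(g_j).$$

Each $g_j$ is standard Gaussian. In coordinates that diagonalize $\Pi$, conditioning on $g$ sends a Hermite product of degree $l$ in $g_j$ either to zero or to $\eta^l$ times the same product in $g$. Therefore

$$\mathbb E\big\|\mathbb E[P(g_j)\mid g]\big\|^2\le\eta^2\|V\Pi\|_{HS}^2+\eta^4\le9\eta^4.$$

Conditional independence gives $\mathbb E\|Y\|^2\le9+1/(\eta^4J)=10$. Also $\mathbb E[g\mid g_j]=\eta\Pi g_j$, so $\mathbb E\langle g,Y\rangle=\operatorname{tr}(V\Pi)/\eta$.

The $q$-triangle inequality gives $\|D^*Y\|_q\le(C_2r)^\gamma$ if $C_2$ is large enough. Hence $Y/\max\{1,\|Y\|\}\in K_{C_2r}$. By the Cauchy–Schwarz inequality and the variance bound in (G1),

$$\mathbb E\langle g,Y\rangle\le\sqrt{11}\,\big(\omega(C_2r)^2+1\big)^{1/2}\le4\big(\omega(C_2r)+1\big).$$

Together with (4.7), this proves the second inequality in (4.6), after increasing $C_2$. □

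**Proof of Theorems 3.1 and 3.2.** We may assume $M\ge100\lambda^2$, since otherwise the probability bound is vacuous for large $C$. In Theorem 3.2 we may also assume $u_0=e_m$, by applying a fixed orthogonal matrix to $A$, $B$ and $y$. Put $\Phi(z)=\|D^*z\|_q$.

*Step 1: The random estimates.* We establish (4.3) and (4.4) for some $t\ge10^{1/q}s^\gamma$, with $\beta\le C\lambda$ for Theorem 3.1 and $\beta\le C$ for Theorem 3.2.

Choose $c_1\le1$ with $C_2\sqrt{c_1}\le6$, and put $r_0=c_1M$. Define $r_s$ by $r_s^\gamma=2\cdot10^{1/q}s^\gamma$. If the constant in the sparsity hypothesis is small enough, then $r_s\le r_0$, and (4.6) gives $\omega(r_s)\le\sqrt M/4$. By (G1) and (G2),

$$\omega(r)\le\sqrt M/4\quad\Longrightarrow\quad\mathbb P\big(T(G_M,\sqrt M/4)>r^\gamma\big)\ge1-e^{-M/32}.\tag{4.8}$$

Suppose first that $\omega(r_0)\le\sqrt M/4$. Proposition 4.4 applies with $b=n^\gamma$ and $t_-=r_0^\gamma$, for which $b\sqrt{M/d}/t_-=c_1^{-\gamma}\kappa$. The choice $\beta=c_1^{-\gamma}\lambda$ gives (3.1), and $\beta=c_1^{-\gamma}$ gives the set $\mathcal E'$.

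Suppose instead that $\omega(r_0)>\sqrt M/4$. Choose $r\in[r_s,r_0]$ with $\omega(r)=\sqrt M/4$, and set $t=r^\gamma$. For every $m\in\mathcal I$, (4.8) and (2.2) give (4.3). Moreover, (4.6) gives $\omega(C_2r)\ge6\sqrt M\ge4\sqrt m$. Lemma 4.2, applied with $k=m$ to the $q$-norm with unit ball $K_{C_2r}$, yields $Q_\Phi(A)\le Ct$ with probability at least $1-2e^{-m/2}$. In this case no exceptional set is needed.

The rest of the proof is deterministic and follows the comparison argument of [1].

*Step 2: A feasible point.* Put $u=(B-A)z_0$ and $h=\widetilde z-z_0$. Let $\mu=\lambda$ in Theorem 3.1 and $\mu=\sqrt\lambda$ in Theorem 3.2. By (4.4), there is $w$ with $Aw=u$ and $\Phi(w)\le C\mu t\|u\|$.

In both theorems $\lambda\|A'w\|\le\mu\|u\|$, because $A'w=0$ when $u\in\mathbb Re_m$. Also $\|Ah-Aw\|=\|A\widetilde z-Bz_0\|\le2\epsilon$. These observations and (4.3) give

$$\|w\|\le C\mu\|u\|,\qquad\lambda\|A'h\|\le\mu\|u\|+2\lambda\epsilon.\tag{4.9}$$

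*Step 3: The consequence of minimality.* Let $S$ index the $s$ entries of $D^*z_0$ of largest magnitude. Since $z_0+w$ is feasible, $\|\widetilde D^*(z_0+h)\|_q^q\le\|\widetilde D^*z_0\|_q^q+\|\widetilde D^*w\|_q^q$. Splitting over $S$ and $S^c$ gives

$$\|\widetilde D^*h\|_q^q\le2\|(\widetilde D^*h)_S\|_q^q+2\|(\widetilde D^*z_0)_{S^c}\|_q^q+\|\widetilde D^*w\|_q^q.$$

Write $\eta=\|D-\widetilde D\|_{op}$. For all $v$, (2.1) gives $\|(D-\widetilde D)^*v\|_q\le n^\gamma\eta\|v\|\le s^\gamma\|v\|$ and $\|(\widetilde D^*v)_S\|_q\le2s^\gamma\|v\|$. Using (4.9) and $s^\gamma\le t$, we obtain

$$\Phi(h)^q\le5(s^\gamma\|h\|)^q+2\sigma_s(D^*z_0)_q^q+2(n^\gamma\eta\|z_0\|)^q+(C\mu t\|u\|)^q.\tag{4.10}$$

*Step 4: The error.* By (4.3), either $\|h\|\le C\lambda\|A'h\|$ or $t\|h\|\le\Phi(h)$. In the first case, (4.9) finishes the proof. In the second case, the first term on the right of (4.10) is at most $\frac12(t\|h\|)^q$ and can be absorbed. Taking $q$th roots and dividing by $t\ge s^\gamma$ gives the asserted bound. □

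**Proof of Theorem 3.3.** We construct a frame with many consecutive blocks of geometrically increasing cost.

*Step 1: The frame.* Let $k=\lfloor c_2M/\lambda\rfloor$ and $\mu=M/k$, where $c_2\le1/8$ is a small absolute constant. Let $a\ge8$ be an integer depending only on $q$, and put $R=a^\gamma$. The values of $c_2$ and $a$ are fixed in Step 4, and the constant $c$ in the theorem is chosen after them. We may then assume

$$k\ge\sqrt M,\qquad\lambda/c_2\le\mu\le2\lambda/c_2,\qquad\lfloor\log_R(\kappa/\mu)\rfloor-3\ge\tfrac12\log_R(\kappa/\lambda)\ge1.\tag{4.11}$$

Let $j_0$ be the least integer with $R^{j_0}\ge\sqrt\mu$, and set

$$J=\min\{\lceil\mu\rceil+1,\ \lfloor\log_R(\kappa/\mu)\rfloor-2\}.$$

Partition $\{2,\dots,d\}$ into a block $I_0$ of size $M$, blocks $I_1,\dots,I_J$ of size $k$, and a remaining block $I_\infty$. This is possible because $1+M+Jk\le1+2M+2k<d$. Write $z^{(i)}$ for the restriction of $z$ to $I_i$. Assign to these blocks

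$$N_0=2M,\qquad N_i=2Ma^{j_0+i}\quad(1\le i\le J),\qquad N_\infty=n-1-\sum_{i=0}^JN_i$$

frame vectors, and put $W_i=N_i^\gamma$.

Since $R^{j_0+J}\le\kappa/(R\sqrt\mu)$, we have $W_J\le(2n)^\gamma R^{-1}\sqrt{k/d}$. In particular $N_J\le2n/a$, and so $N_\infty\ge n-2N_J\ge n/2\ge2d$. The weights satisfy

$$W_1\ge\sqrt\mu\,W_0,\qquad W_{i+1}=RW_i\quad(1\le i<J),\qquad\frac{\sqrt d}{W_\infty}\le\frac{4^\gamma\sqrt k}{RW_J}.\tag{4.12}$$

Kashin's theorem [22] states that, for $N\ge2p$, the space $\mathbb R^N$ has a $p$-dimensional subspace on which $\|x\|_1\ge c\sqrt N\|x\|$. By (2.1), each block therefore has a Parseval frame $D_i$ of $N_i$ vectors with

$$cW_i\|x\|\le\|D_i^*x\|_q\le W_i\|x\|.\tag{4.13}$$

Set $D=\operatorname{diag}(1,D_0,\dots,D_J,D_\infty)$ and $\Phi(z)=\|D^*z\|_q$. Let $\mathcal R=\{m\in\mathcal I:m\le M+(J-1)k\}$. Then (3.3) follows from (4.11). In the remaining steps, constants do not depend on $a$.

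*Step 2: A long solution of small cost.* Given $m\in\mathcal R$, choose $2\le j\le J$ with $M+(j-2)k<m\le M+(j-1)k$. The set $F=I_0\cup\dots\cup I_j$ has size $N$ with $k\le N-m<2k$. Let $H$ consist of the columns of $G_m$ indexed by $F$.

Each probabilistic assertion below fails with probability at most $Ce^{-ck^2/M}+CJe^{-ck}$. Since $J\le k+2$, this is at most $Ce^{-cM/\lambda^2}$. First, (G3) gives

$$\frac{k}{8\sqrt M}\le\nu_H\le\frac{Ck}{\sqrt M}.\tag{4.14}$$

Let $u_1$ be a unit eigenvector for the least eigenvalue of $HH^*$, chosen as a measurable function of $HH^*$. For either $u=u_1$ or $u=u_0$, set $x=(HH^*)^{-1}u$ and $w=H^*x$, extended by zero outside $F$. Then

$$G_mw=u,\qquad\langle x,u\rangle=\|w\|^2,\qquad\|x\|\le\|w\|/\nu_H.$$

If $u=u_1$, then $\|w\|=1/\nu_H$. If $u=u_0$, rotation invariance shows that $\|w\|^{-2}$ has the law of the squared distance from one row of $H$ to the span of the others, namely $\chi^2_{N-m+1}$. Consequently, with an absolute constant $c_3$,

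$$\sqrt m\,\|w\|\ge c_3\mu\quad(u=u_1),\qquad\sqrt m\,\|w\|\ge c_3\sqrt\mu\quad(u=u_0).\tag{4.15}$$

Multiplying $H$ on the right by an orthogonal matrix preserves its law and leaves $x$ unchanged. Hence $w/\|w\|$ is uniform on the unit sphere of $\mathbb R^F$. Representing it as a normalized Gaussian vector, (G1) gives $\|w^{(i)}\|\le4\|w\|/\sqrt\mu$ for $1\le i\le j$. By (4.12) and (4.13),

$$\Phi(w)\le CW_j\|w\|/\sqrt\mu.\tag{4.16}$$

*Step 3: The remaining columns.* Conditionally on $H$, the restriction $\xi$ of $G_m^*x/\|x\|$ to $F^c$ is standard Gaussian. By (G1), we may assume

$$|\xi_1|\le\frac k{8\sqrt M},\qquad\|\xi^{(i)}\|\le2\sqrt k\quad(j<i\le J),\qquad\|\xi^{(\infty)}\|\le2\sqrt d.\tag{4.17}$$

*Step 4: Every minimizer has large error.* Let $B=A+\delta ue_1^*$, and write a solution as $\widetilde z=e_1+\delta\sqrt m\,h$. Then $G_mh=u$. Compare $\widetilde z$ with the feasible point $e_1+\delta\sqrt m\,w$. Since $w_1=0$ and $|1+v|^q\ge1-|v|^q$ for real $v$, minimality gives

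$$\Phi(h)^q\le2|h_1|^q+\Phi(w)^q.$$

Suppose that $\|h\|\le\|w\|/4$. Since $\|w\|\le\Phi(w)$, we then have $\Phi(h)\le C\Phi(w)$. Now

$$\|w\|^2=\langle x,G_mh\rangle=\langle w,h\rangle+\|x\|\langle\xi,h_{F^c}\rangle.$$

Divide by $\|w\|$ and use (4.13), (4.14) and (4.17), followed by (4.12) and (4.16). This gives

$$\|w\|\le2\|h\|+\frac{C\sqrt M}{k}\,\Phi(h)\Big(\sum_{j<i\le J}\frac{\sqrt k}{W_i}+\frac{\sqrt d}{W_\infty}\Big)\le\Big(\frac12+\frac CR\Big)\|w\|.$$

For sufficiently large $a$ this is a contradiction. Thus $\|\widetilde z-z_0\|\ge\delta\sqrt m\,\|w\|/4$. Since $\mu\ge\lambda/c_2$, both conclusions follow from (4.15) once $c_2$ is small enough. □

**Proof of Theorem 3.5.** As before, assume $M\ge100\lambda^2$ and $u_0=e_m$. Since $\Phi\ge\|\cdot\|$, Proposition 4.4 applies with $t_-=\beta=1$ and excludes at most $M\lambda^{-1}\log b$ values of $m$. A minimizer $z$ satisfies $\Phi(z)=Q_\Phi(A,y)$ and $\|A'z\|\le\|y\|$. If $y\in\mathbb Re_m$, then $A'z=0$. Both assertions follow from (4.3) and (4.4). □
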